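\documentclass[11pt]{article}
\usepackage[british]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[lem]{Definition}
\newtheorem{rmk}[lem]{Remark}
\newtheorem{exm}[lem]{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lrarr}{\leftrightarrow}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\pa}{pa}

\title{Dependency and Dense Connection: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{evans21} showed that, in a directed acyclic graph model with hidden
variables, two observed variables can have an arbitrary joint distribution,
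with the remaining ones independent of them and of each other, exactly when
the two are `densely connected'. We give a short and self-contained proof.
For sufficiency, we read both the hidden and the observed variables off one
random circulation. For necessity, we take a minimal set of vertices whose
noise is independent of its observed inputs. The proof uses no nested Markov
theory, no graphical separation criterion and no densities, and it treats
discrete and continuous variables together.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a directed acyclic graph (DAG) model, each variable is computed from its
parents and some private noise. When some variables are hidden, two vertices
with neither an edge nor a parent in common may still agree on a value that is
independent of everything else observed. One way to see this is to think of
the values as flowing along the edges.

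\begin{exm}\label{exm:iv}
Take the instrumental variables graph $w \to a \to v$, where $a$ and $v$ share
a hidden parent $H$. Draw $H$ as an arc from $v$ to $a$, and add a fictitious
arc from $v$ to $w$. Label the four arcs with integers modulo $k$ so that
inflow equals outflow at each vertex. Write $X_w$, $X_a$, $H$ and $X_v$ for
the labels on $w \to a$, $a \to v$, $v \to a$ and $v \to w$ respectively.
Conservation at $a$ and at $v$ says that
\[
X_a = X_w + H, \qquad X_v = X_a - H,
\]
and these are valid structural equations for the graph. Conservation at $w$
says that $X_v = X_w$. Either of the pairs $(X_w,H)$ and $(X_a,X_v)$ may be
chosen freely, and it then determines the labelling. So if the labelling is
uniformly random, the inputs $X_w$ and $H$ are independent, and so are the
outputs $X_a$ and $X_v$.
\end{exm}

We will see that this picture works for every densely connected pair, and that
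no construction of any kind works for other pairs.

\subsection{Previous Work and Contribution}

The result we prove is Theorem 6.4 of \citet{evans21}, together with his
Propositions 6.2 and 6.3; his is the only earlier proof that we know. For
sufficiency he prunes the graph to a directed forest and a bidirected spanning
tree, and puts an `xor' gate at each vertex. In two separate cases he follows
the hidden bits along directed paths to see where they cancel. He then
establishes independence, with the help of an inductive lemma about trees.
Larger state spaces are handled by further modifications.

For necessity he appeals to the nested Markov model. That route needs the
theory of fixing operations on kernels, and the theorem that margins of DAG
models are nested Markov (\citealp{richardson23}, building on
\citealp{tian02}; see \citealp{zhao25} for another proof for countable state
spaces). It also needs the theorem of \citet{shpitser18} that a nested
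constraint holds between any two vertices that are not densely connected.
Finally, the constraint must be converted into an ordinary independence, for a
distribution that need not be positive.

Our main simplification is to replace this whole chain by the direct argument
of Proposition~\ref{prop:nec}, which uses two elementary rules of conditional
independence. For sufficiency we use one construction for all cases. In it
$X_v = X_w$ holds by definition, and all the required independences come from
applying one four-line lemma twice.

Several ingredients are borrowed. Modulo 2, and on a spanning tree, our
structural equations are Evans's xor gates; what is new is the way they are
obtained and verified. Parity models on such graphs go back to
\citet{shpitser06}. Lemma~\ref{lem:circ} is a standard property of the cycle
space of a graph, used for binary random circulations by \citet{pritchard11}.
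The two ways in which we shrink a set in Proposition~\ref{prop:nec} mirror the
ancestral and district steps of \citet{tian02}. Equation~\eqref{eq:reveal} is
a form of their district factorization, and also of the familiar fact that
independent parties remain independent given their public discussion
\citep{maurer93,ahlswede93}.

Sections~\ref{sec:prelim} and~\ref{sec:models} fix notation.
Section~\ref{sec:arid} restates dense connection as a single condition, and
Section~\ref{sec:circ} introduces circulations. The theorem is proved in
Section~\ref{sec:main}. The examples of Section~\ref{sec:exm} explain the form
of its statement, and are not part of the proof.

\section{Preliminaries}\label{sec:prelim}

An \emph{acyclic directed mixed graph} (ADMG) has a finite vertex set,
directed edges ($\to$) that form no directed cycle, and bidirected edges
($\lrarr$). Two vertices may be joined by an edge of each kind. Throughout we
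fix an ADMG $\G$ with vertex set $V$, and distinct vertices $v,w \in V$.

If $i \to j$ then $i$ is a \emph{parent} of $j$, and $j$ is a \emph{child} of
$i$. We write $\pa(S)$ for the set of vertices with a child in $S$; it may
overlap $S$. The \emph{districts} of $S$ are its connected components under
the bidirected edges with both ends in $S$, and $S$ is
\emph{bidirected-connected} if it has just one. A \emph{topological order} is
a total order on $V$ in which parents precede their children. Paths may have
length zero.

\section{Markov Models}\label{sec:models}

Each vertex $i$ carries a variable $X_i$ with values in a standard Borel space
$\X_i$. We write $X_S = (X_i : i \in S)$, and similarly for other families.
The \emph{canonical DAG} of $\G$ has a hidden variable $H_e$ for each
bidirected edge $e$, whose children are the two ends of $e$. The
\emph{marginal model} of $\G$ is the set of laws of $X_V$ that this DAG can
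generate. That is,
\begin{equation}\label{eq:sem}
X_i = f_i(X_{\pa(i)}, U_i), \qquad U_i = \big(E_i,\, (H_e : e \ni i)\big),
\end{equation}
where the $f_i$ are measurable, and the errors $E_i$ and hidden variables
$H_e$ are all mutually independent. In particular,
\begin{equation}\label{eq:noise}
U_C \indep U_D \quad \text{if $C$ and $D$ are disjoint and no bidirected edge
joins them.}
\end{equation}

\begin{dfn}
A law for $X_V$ \emph{isolates} $v,w$ if the pair $(X_v,X_w)$ and the
individual variables $X_i$, $i \neq v,w$, are mutually independent.
\end{dfn}

We use only the following textbook facts \citep{dawid79,kallenberg02}. The
first two are instances of the chain rule for conditional independence, and
hold for arbitrary random variables.
\begin{itemize}
\item[(P1)] If $A \indep B \mid P$ and $Y$ is a function of $(B,P)$, then
$A \indep Y \mid P$ and $A \indep B \mid (P,Y)$.
\item[(P2)] If $Y \indep A \mid P$ and $Y \indep P$, then $Y \indep (A,P)$.
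\item[(P3)] Any law on a standard Borel space is that of a measurable function
of a uniform variable on $[0,1)$. More generally, any pair $(Y,Z)$ with values
in such spaces has the law of $(Y,h(Y,E))$, where $h$ is measurable and $E$ is
uniform and independent of $Y$.
\item[(P4)] A compact metrizable abelian group has exactly one
translation-invariant probability law, which we call \emph{uniform}.
\end{itemize}

\section{Arid Graphs}\label{sec:arid}

The \emph{closure} $\langle B \rangle$ of a set $B \subseteq V$ is found by
starting from $V$ and repeatedly deleting vertices that, in the remaining
graph, have no directed path to $B$ or no bidirected path to $B$.

\begin{dfn}[\citealp{shpitser18}]\label{dfn:dc}
The vertices $v,w$ are \emph{densely connected} if
$w \in \pa(\langle \{v\} \rangle)$, or $v \in \pa(\langle \{w\} \rangle)$, or
$\langle \{v,w\} \rangle$ is bidirected-connected. The \emph{maximal arid
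projection} $\G^\dag$ has the edge $w \to v$ in the first case, $v \to w$ in
the second, $v \lrarr w$ if only the third holds, and otherwise no edge
between them.
\end{dfn}

So adjacency in $\G^\dag$ means dense connection; we need nothing else about
$\G^\dag$. The three cases can be merged into one.

\begin{dfn}
A \emph{link} for $v,w$ is a set $S \subseteq V$ such that
\begin{itemize}
\item[(L1)] $v,w \in S \cup \pa(S)$;
\item[(L2)] every vertex of $S \setminus \{v,w\}$ has a child in $S$;
\item[(L3)] $S$ is bidirected-connected.
\end{itemize}
\end{dfn}

By (L2) and acyclicity, following children within $S$ from any of its vertices
leads to $v$ or $w$. In particular a link contains at least one of them.

\begin{lem}\label{lem:link}
The vertices $v,w$ are densely connected if and only if they have a link.
\end{lem}

\begin{proof}
Every vertex of $\langle B \rangle$ has a directed and a bidirected path to
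$B$ within $\langle B \rangle$. Hence, in each case of
Definition~\ref{dfn:dc}, the closure named there is a link.

Conversely, let $S$ be a link and $B = S \cap \{v,w\}$. Every vertex of $S$
has both kinds of path to $B$ within $S$, so none is ever deleted, and
$S \subseteq \langle B \rangle$. If $B$ contains only one of $v,w$, then the
other is in $\pa(\langle B \rangle)$ by (L1). If it contains both, then by
(L3) they lie in the same district of $\langle B \rangle$, which is therefore
the only district.
\end{proof}

\section{Random Circulations}\label{sec:circ}

Let $K$ be a compact metrizable abelian group, such as $\Z/k\Z$ or
$\R/\Z = [0,1)$. A \emph{network} is a finite directed multigraph, whose edges
we call \emph{arcs}; we ignore their directions when speaking of connectedness
and cycles. A \emph{circulation} assigns an element of $K$ to each arc, so
that at every vertex the incoming and outgoing values have the same sum.
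Circulations form a compact group under addition, so by (P4) we can draw one
uniformly at random.

\begin{lem}\label{lem:circ}
Let $F$ be a uniformly random circulation, and let $L$ be a set of arcs whose
removal leaves the network connected. Then the values $F_e$, $e \in L$, are
independent and uniform on $K$.
\end{lem}

\begin{proof}
Each $e \in L$ lies on a cycle with no other arc of $L$. Send any $t \in K$
round this cycle, adding $t$ on arcs that point the same way as $e$ and
subtracting it on the others. This adds a fixed circulation to $F$, so it
preserves the law of $F$; within $L$ it just adds $t$ to $F_e$. Thus the law
of $F_L$ is invariant under all translations of $K^L$, and (P4) applies.
\end{proof}

\section{Main Results}\label{sec:main}

We first show that a link suffices for perfect correlation.

\begin{prop}\label{prop:suff}
If $v,w$ have a link, then the marginal model contains a law in which
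$X_v = X_w$, and the variables $X_i$, $i \neq v$, are independent and uniform
on $K$.
\end{prop}

\begin{proof}
Let $S$ be a link; by symmetry we may assume that $v \in S$. Vertices outside
$S \cup \{w\}$ are set to independent noise. On $S \cup \{w\}$ we form a
network with two kinds of arc.
\begin{itemize}
\item The \emph{hidden} arcs are the bidirected edges within $S$, each given
an arbitrary direction. If $w \notin S$ we also include one edge $w \to s$
with $s \in S$, which exists by (L1).
\item The \emph{visible} arcs are one edge $e(i)$ from each
$i \in S \setminus \{v,w\}$ to a child in $S$, which exists by (L2), and a
single new arc $e(v) = e(w)$ from $v$ to $w$.
\end{itemize}
The hidden arcs alone connect the network, by (L3). So do the visible arcs,
since they lead from every vertex to $v$ or $w$, and join these two. Let $F$
be a uniformly random circulation. By Lemma~\ref{lem:circ}, its values on the
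hidden arcs are independent and uniform, and so are its values on the visible
arcs.

Put $X_i = F_{e(i)}$; these variables have the required law. Put $H_e = F_e$
for each bidirected edge $e$ within $S$. If $w \notin S$, let $E_w$ be the
value on $w \to s$; this equals $X_w$, because $w$ meets only two arcs. These
noise variables are independent, as required. Conservation at $i \in S$
expresses $X_i$ as a signed sum of the values on the other arcs at $i$. Each
of these values is either $H_e$ for an edge $e \ni i$, or $X_j$ for a parent
$j$ of $i$. So \eqref{eq:sem} holds.
\end{proof}

\begin{cor}\label{cor:any}
If $v,w$ have a link and $\mu$ is any law on $\X_v \times \X_w$, then the
marginal model contains a law that isolates $v,w$, in which
$(X_v,X_w) \sim \mu$ and all other variables are uniform on $[0,1)$.
\end{cor}

\begin{proof}
Take $K = \R/\Z$ above, and call the shared value $Z$. By (P3) there are
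functions with $(g_v(Z), g_w(Z)) \sim \mu$. Let $v$ and $w$ output $g_v(Z)$
and $g_w(Z)$ in place of $Z$. The only equation that reads either output is
that of $s$, when $w \notin S$. In that case $Z$ was the private error of $w$,
so we may generate $(X_w,Z)$ in the other order: $w$ draws $X_w$, and $s$
draws $Z = h(X_w,E_s)$ as in (P3). This leaves the joint law of $X_w$, $Z$ and
the hidden variables unchanged, and hence also that of $X_V$.
\end{proof}

For the converse, any dependence at all is enough to produce a link.

\begin{prop}\label{prop:nec}
If the marginal model contains a law that isolates $v,w$, and in which $X_v$
and $X_w$ are dependent, then $v,w$ have a link.
\end{prop}

\begin{proof}
Fix a topological order; by symmetry we may assume that $w < v$. Then
\begin{equation}\label{eq:before}
\text{the variables $X_i$, $i < v$, are mutually independent.}
\end{equation}
For a set $S$ whose last vertex is $v$, put
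\[
\partial S = (\pa(S) \cup \{w\}) \setminus S,
\]
and call $S$ \emph{unconfounded} if $U_S \indep X_{\partial S}$. All vertices
of $\partial S$ precede $v$. The set $\{i : i \le v\}$ is unconfounded,
because for it $\partial S$ is empty. Let $S$ be a minimal unconfounded set;
we show that it is a link.

\medskip\noindent
(L1) Suppose that $w \notin S \cup \pa(S)$. Substituting repeatedly in
\eqref{eq:sem} makes $X_v$ a function of $U_S$ and
$X_{\partial S \setminus \{w\}}$. These two and $X_w$ are mutually
independent, by unconfoundedness and \eqref{eq:before}. So $X_v \indep X_w$, a
contradiction.

\medskip\noindent
(L2) If some $i \in S \setminus \{v,w\}$ had no child in $S$, then
$\partial(S \setminus \{i\}) \subseteq \partial S$. So $S \setminus \{i\}$
would be unconfounded, contradicting minimality.

\medskip\noindent
(L3) Let $D$ be the district of $S$ containing $v$, and let
$C = S \setminus D$. For $i \in S$ let $P_i$ consist of $X_{\partial S}$ and
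the $X_j$ with $j \in S$ and $j < i$, so that $X_i$ is a function of
$(U_i,P_i)$. We claim that
\begin{equation}\label{eq:reveal}
U_D \indep U_C \mid P_i \qquad \text{for all } i \in S.
\end{equation}
This holds at the first vertex of $S$, since $U_D$, $U_C$ and $X_{\partial S}$
are mutually independent by \eqref{eq:noise} and unconfoundedness. Moving from
$i$ to the next vertex adds $X_i$ to the conditioning variables. As $X_i$ is a
function of $P_i$ and just one of $U_D$ and $U_C$, (P1) shows that
\eqref{eq:reveal} is preserved.

Now let $i \in C$. Then $X_i \indep U_D \mid P_i$ by \eqref{eq:reveal} and
(P1), while $X_i \indep P_i$ by \eqref{eq:before}. So $X_i \indep (U_D,P_i)$
by (P2). Hence, if we list $U_D$, then $X_{\partial S}$, and then the $X_i$
for $i \in C$ in order, each term is independent of all the earlier ones taken
together. It follows that $U_D \indep X_{\partial S \cup C}$. Since
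$\partial D \subseteq \partial S \cup C$, the set $D$ is unconfounded, and
minimality gives $S = D$.
\end{proof}

\begin{thm}[\citealp{evans21}]\label{thm:main}
For distinct vertices $v,w$ of an ADMG $\G$, the following are equivalent.
\begin{itemize}
\item[(i)] They are densely connected; that is, they are adjacent in
$\G^\dag$.
\item[(ii)] For every $k \ge 2$, the marginal model contains a law isolating
$v,w$ in which $X_v = X_w$ and every variable is uniform on $k$ states.
\item[(iii)] For all standard Borel spaces $\X_v,\X_w$ and every law $\mu$ on
$\X_v \times \X_w$, the marginal model contains a law isolating $v,w$ in which
$(X_v,X_w) \sim \mu$ and every other variable is uniform on $[0,1)$.
\item[(iv)] For some choice of state spaces, the marginal model contains a law
isolating $v,w$ in which $X_v$ and $X_w$ are dependent.
\end{itemize}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:link}, (i) says that there is a link. This implies (ii) by
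Proposition~\ref{prop:suff}, and (iii) by Corollary~\ref{cor:any}. Each of
these implies (iv), which gives a link by Proposition~\ref{prop:nec}.
\end{proof}

\begin{rmk}
Suppose that the link omits $w$, and take $K = \Z/k\Z$ in
Proposition~\ref{prop:suff}. Since $X_w = E_w$, conditioning on $X_w = x$ is
the same as setting it to $x$. So for each $x$ the equations give $X_v = x$,
with the other variables independent and uniform. This recovers Evans's
observation that the shared value can be chosen at $w$. In this case $X_w$ may
have any law on $k$ states, and $X_v$ any conditional law given $X_w$, while
the other variables keep $k$ states.
\end{rmk}

\section{Examples}\label{sec:exm}

Evans requires mutual independence of the other variables in his abstract and
in his proof, though the statement of his Theorem 6.4 leaves it implicit. It
cannot be dropped.

\begin{exm}
Take the graph $w \to a \to b \to v$ with $a \lrarr v$. The
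bidirected-connected sets containing $v$ or $w$ are $\{v\}$ and $\{w\}$, which
fail (L1), and $\{a,v\}$, which fails (L2). So there is no link. Yet if $H$ is
uniform and
\[
X_a = X_w + H, \qquad X_b = X_a, \qquad X_v = X_b - H,
\]
then $X_v = X_w$, and this value is independent of the pair $(X_a,X_b)$.
\end{exm}

In part (ii) the other variables need no more states than $X_v$ and $X_w$. In
part (iii), as in Section 6.1 of \citet{evans21}, they are continuous. In
general no fixed finite state space would do, even for a binary pair.

\begin{exm}
Take $v \lrarr a \lrarr b \lrarr w$ with $b \to v$ and $a \to w$, which is
Figure 2(b) of \citet{evans21}. The whole vertex set is a link. Suppose that a
law in the marginal model isolates $v,w$, that $X_v = X_w$ is Bernoulli with
parameter $\theta > 0$, and that $X_b$ has $k$ states.

By \eqref{eq:noise} we have $U_w \indep (U_v,X_a)$, so
$X_w \indep U_v \mid X_a$, and (P2) gives $X_w \indep U_v$. Also
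$X_b \indep U_v$ by \eqref{eq:noise}. Hence, almost surely,
\[
\theta = \Pr(X_v = 1 \mid U_v) = \sum_x \Pr(X_b = x)\, f_v(x,U_v).
\]
Let $x$ be a most likely value of $X_b$. The event $f_v(x,U_v) = 1$ has
probability $\Pr(X_v = 1 \mid X_b = x) = \theta > 0$, and on this event the
sum is at least $1/k$. So $k \ge 1/\theta$.
\end{exm}

\section{Discussion}

The two halves of the proof give two readings of dense connection. A link
supplies a network that is connected once by its hidden arcs and again by its
visible arcs, which is why the hidden variables and the observed ones can each
be independent. Conversely, in any model that produces an isolated dependent
pair, a minimal unconfounded set is a link.

Proposition~\ref{prop:nec} used no property of the noise except
\eqref{eq:noise}. The theorem therefore also holds for the larger model in
which $U_V$ may have any law satisfying \eqref{eq:noise}, and for every model
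in between. This includes models whose hidden variables have more than two
children, and the nonparametric equation model of \citet{zhao25}.

\begin{thebibliography}{99}

\bibitem[Ahlswede and Csisz\'ar(1993)]{ahlswede93}
R.~Ahlswede and I.~Csisz\'ar. Common randomness in information theory and
cryptography. I. Secret sharing. \emph{IEEE Transactions on Information
Theory}, 39(4):1121--1132, 1993.

\bibitem[Dawid(1979)]{dawid79}
A.~P. Dawid. Conditional independence in statistical theory. \emph{Journal of
the Royal Statistical Society, Series B}, 41(1):1--31, 1979.

\bibitem[Evans(2021)]{evans21}
R.~J. Evans. Dependency in DAG models with hidden variables. In
\emph{Proceedings of the 37th Conference on Uncertainty in Artificial
Intelligence}, PMLR 161:813--822, 2021. arXiv:2106.07523.

\bibitem[Kallenberg(2002)]{kallenberg02}
O.~Kallenberg. \emph{Foundations of Modern Probability}. Springer, second
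edition, 2002.

\bibitem[Maurer(1993)]{maurer93}
U.~M. Maurer. Secret key agreement by public discussion from common
information. \emph{IEEE Transactions on Information Theory}, 39(3):733--742,
1993.

\bibitem[Pritchard and Thurimella(2011)]{pritchard11}
D.~Pritchard and R.~Thurimella. Fast computation of small cuts via cycle space
sampling. \emph{ACM Transactions on Algorithms}, 7(4), 2011. arXiv:cs/0702113.

\bibitem[Richardson et~al.(2023)]{richardson23}
T.~S. Richardson, R.~J. Evans, J.~M. Robins, and I.~Shpitser. Nested Markov
properties for acyclic directed mixed graphs. \emph{Annals of Statistics},
51(1):334--361, 2023.

\bibitem[Shpitser and Pearl(2006)]{shpitser06}
I.~Shpitser and J.~Pearl. Identification of joint interventional distributions
in recursive semi-Markovian causal models. In \emph{Proceedings of the 21st
National Conference on Artificial Intelligence}, 2006.

\bibitem[Shpitser et~al.(2018)]{shpitser18}
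I.~Shpitser, R.~J. Evans, and T.~S. Richardson. Acyclic linear SEMs obey the
nested Markov property. In \emph{Proceedings of the 34th Conference on
Uncertainty in Artificial Intelligence}, 2018.

\bibitem[Tian and Pearl(2002)]{tian02}
J.~Tian and J.~Pearl. On the testable implications of causal models with
hidden variables. In \emph{Proceedings of the 18th Conference on Uncertainty
in Artificial Intelligence}, 2002.

\bibitem[Zhao(2025)]{zhao25}
Q.~Zhao. On statistical and causal models associated with acyclic directed
mixed graphs. arXiv:2501.03048, 2025; revised 2026.

\end{thebibliography}

\end{document}
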